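# Ambiguity and investment in two-stage distributionally robust Cournot–Nash competition: Sharp thresholds in the number of firms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a firm that enlarges its ambiguity set builds less capacity in the two-stage distributionally robust Cournot–Nash competition of Hori and Yamashita. We assume linear demand, quadratic supply costs, strictly convex investment costs, and finitely many scenarios that shift only the demand intercept and the marginal costs. There are two answers. (i) Suppose that the ambiguity sets are cores of supermodular set functions, as CVaR sets and total variation balls are. With at most five firms, neither the smallest nor the largest equilibrium capacity of the firm can rise, and with at most four the equilibrium is unique. Both numbers are sharp. With six firms, every positive smooth function on a compact interval of CVaR radii occurs as the firm's capacity in a market whose equilibrium is always unique. An explicit index gives the exact dividing line for all numbers of scenarios and all supply cost curvatures. (ii) With Kullback–Leibler balls, two firms and three demand scenarios already produce every smooth function on a compact interval of positive radii, up to an additive constant. We also solve a six-firm market with quadratic costs in which a firm doubles its capacity by becoming more cautious.

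**Keywords** — Distributionally robust Nash games; Cournot–Nash competition; Comparative statics; Capacity investment; Risk-averse equilibrium

**Mathematics Subject Classification 2020** — 91A15 · 90C33 · 90C17 · 91B54

## 1 Introduction

Firms often install capacity before they know demand and costs, and without a reliable distribution for either. A distributionally robust firm maximizes its worst expected profit over an *ambiguity set* of distributions. Since unused capacity is a loss, one expects a larger ambiguity set to lead to less investment.

Hori and Yamashita [12] formulated this situation as a two-stage Cournot–Nash competition and studied its two-stage distributionally robust Nash equilibria (TSDRNE), building on Chen et al. [5]. In their duopoly experiment with Kullback–Leibler (KL) balls, the capacity, output and profit of a firm all decrease as its radius grows and its rival's radius shrinks. We ask when such an observation is a theorem, and what else the curve of capacity against radius can look like.

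Earlier work on attitudes to uncertainty concerns mainly their direct effect. Gollier [11] showed that ambiguity aversion can raise a single investor's demand for an ambiguous asset. Asplund [3] determined how risk aversion shifts best responses in oligopoly, and Jin and Kobayashi [15] computed the equilibrium effects for mean–variance firms in a linear market. General theorems on equilibrium comparative statics give sufficient conditions, such as stability, an aggregative structure, or dominance of direct over strategic effects [2, 7, 18]. The capacity game need not satisfy these conditions, because it has one price per scenario and each firm weights the prices differently.

The number of equilibria has also been studied. Under a common known distribution, the equilibrium conditions form a monotone complementarity problem [5, 14]. With risk-averse price-taking agents [8], there may be several equilibria [1, 10]. Tao and Xu [21] recently gave a dominance condition for uniqueness in risk-averse Bayesian games. We know of no exact condition, for the capacity game, either for uniqueness or for the sign of the effect of ambiguity.

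We consider markets in which uncertainty shifts only the demand intercept and the marginal costs. For the ambiguity sets studied here, a larger set then lowers the firm's best response, so any increase in capacity is caused by the rivals. Without this restriction even a monopolist may invest more (Appendix A). The experiment in [12] has a random demand slope, so our theorems neither cover nor contradict its particular data. Table 1 shows the results for $N$ firms and $K$ scenarios.

**Table 1:** Effect of a firm's ambiguity on its own equilibrium capacity

| Ambiguity sets | Scenarios | Extreme equilibrium capacities never rise | Arbitrary curve, with a unique equilibrium |
|---|---|---|---|
| Any convex compact sets | $K=2$ | all $N$ | never |
| Supermodular | $K=3$ | $N\le 8$ | $N\ge 9$ |
| Supermodular | $K\ge4$ | $N\le 5$ | $N\ge 6$ |
| KL balls | $K\ge3$ | $N=1$ | $N\ge2$, up to a constant |

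Our contributions are the following.

- We define an index $\Gamma_K$ from the number of scenarios and the curvatures of the supply costs. If the rivals have supermodular sets and index at most one, ambiguity deters investment (Theorem 3.4). If their index exceeds one, every positive smooth capacity curve occurs for suitable market data and CVaR sets (Theorem 4.1).
- The same index, taken over all firms, decides whether uniqueness is guaranteed for supermodular sets. The thresholds are seven firms for $K=3$ and four firms for $K\ge4$.
- For supermodular sets, the whole duopoly pattern observed in [12] is a theorem (Corollary 3.6). For KL balls it is not: the capacity curve can have any smooth shape, even with deterministic costs and a common nominal distribution (Theorem 4.4).

Several ideas are borrowed. The greedy worst-case distribution is due to Shapley [19], and the comparison of extreme fixed points to Milgrom and Roberts [16]. Our uniqueness argument is in the spirit of the P-matrix theory of Gale and Nikaidô [9] and its use in network games [4, 17]. Complete bipartite interaction is extremal here, as it is in Constantine's bound on the lowest eigenvalue [6]. Theorems stating that every curve occurs follow the tradition of Sonnenschein [20].

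Section 2 sets up the model and treats the direct effect. Section 3 proves the positive results, and Section 4 proves the converses. Section 5 solves an example, and Section 6 lists open questions.

**Notations:** We write $[t]_+=\max(0,t)$, and $\operatorname{mid}(0,t,x)$ is the projection of $t$ onto $[0,x]$. The set of distributions on $\Xi=\{1,\dots,K\}$ is $\Delta$, and $\mathbb E_P[z]=\sum_kP(k)z_k$. Scalar functions act on vectors componentwise. The relation $0\le s\perp t\ge0$ means $s,t\ge0$ and $st=0$.

## 2 Two-stage Cournot–Nash competition and the direct effect of ambiguity

### 2.1 Model and definition of equilibrium

Firm $j\in\{1,\dots,N\}$ installs a capacity $x_j\ge0$ at cost $\theta_j(x_j)$. In scenario $k$ it supplies $y_{jk}\in[0,x_j]$ at cost $\zeta_{jk}y_{jk}+\frac12\eta_jy_{jk}^2$. The price is $p_k=\alpha_k-\sum_iy_{ik}$, where the demand slope has been normalized to one. The data $\alpha_k$ and $\zeta_{jk}$ are real numbers. The following assumption holds throughout.

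**Assumption 2.1.** *For every $j$:*

(a) *$\eta_j\ge0$;*

(b) *$\theta_j$ is twice continuously differentiable on $[0,\infty)$, with $\theta_j'(0)>0$ and $\theta_j''>0$;*

(c) *the ambiguity set $\mathscr P_j\subset\Delta$ is nonempty, compact and convex.*

Put $c_j=1+\eta_j$ and $\kappa_j=2+\eta_j$. The residual intercept of firm $j$ is $r_{jk}=\alpha_k-\zeta_{jk}-\sum_{i\ne j}y_{ik}$. Its recourse function and worst-case revenue are

$$Q_j(t,s)=\max_{0\le z\le t}\{sz-\tfrac12\kappa_jz^2\},\qquad V_j(t,r)=\min_{P\in\mathscr P_j}\mathbb E_P[Q_j(t,r)]\quad(r\in\mathbb R^K).$$

**Definition 2.2** (after [12]). *A pair $(x,y)$ is a TSDRNE if, for all $j$ and $k$, the capacity $x_j$ maximizes $V_j(t,r_j)-\theta_j(t)$ over $t\ge0$, and $y_{jk}$ attains the maximum in $Q_j(x_j,r_{jk})$.*

Thus a deviating firm takes its rivals' outputs as given, as in the optimality system (32)–(35) of [12].

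**Remark 2.1.** Adding one constant to all $\alpha_k$ and $\zeta_{jk}$ does not change the game, so costs and prices can be made positive in all our constructions. Multiplying $\alpha$ and $\zeta$ by $\Lambda>0$ and replacing $\theta_j(t)$ by $\Lambda^2\theta_j(t/\Lambda)$ multiplies every equilibrium by $\Lambda$.

We use two classes of ambiguity sets. A set is *supermodular* if it equals $\{P\in\Delta: P(A)\ge\nu(A)\ \forall A\subset\Xi\}$, where $\nu\ge0$, $\nu(\emptyset)=0$, $\nu(\Xi)=1$, and $\nu(A\cup A')+\nu(A\cap A')\ge\nu(A)+\nu(A')$. Examples are singletons, total variation balls, contamination sets, and the conditional value-at-risk (CVaR) sets

$$\mathscr C(P_0,\rho)=\{P\in\Delta:\ P\le P_0/(1-\rho)\},\qquad 0\le\rho<1 .$$

For the last, $\nu(A)=[P_0(A)-\rho]_+/(1-\rho)$, and the worst case discards the most favorable mass $\rho$ of $P_0$. If $K=2$, every ambiguity set is supermodular.

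A *$\phi$-divergence ball* consists of the distributions $P$ on the support of $P_0$ with $\sum_kP_0(k)\phi(P(k)/P_0(k))\le\rho$. Here $\phi$ is continuous and strictly convex on $[0,\infty)$, and $\phi(1)=0$. The choice $\phi(s)=s\log s$ gives the KL ball $\{P:\mathbb D_{\rm KL}(P\|P_0)\le\rho\}$.

### 2.2 Equilibrium conditions and best responses

The function $Q_j(t,s)$ is nondecreasing in $s$ and concave in $t$, with derivative $[s-\kappa_jt]_+$ in $t$. Hence $V_j(\cdot,r)-\theta_j$ has a unique maximizer $B_j(r)$, and $B_j(r)\le\max_k[r_k]_+/\kappa_j$. By the maximum theorem, $B_j$ is continuous. By Danskin's theorem, the right derivative of $V_j(\cdot,r)$ at $t$ is the minimum of $\mathbb E_P[[r-\kappa_jt]_+]$ over the worst-case distributions at $t$.

**Lemma 2.3.** *For each $x\ge0$, the second stage has a unique solution, which is continuous in $x$ and characterized by*

$$y_{jk}=\operatorname{mid}\big(0,(p_k-\zeta_{jk})/c_j,\,x_j\big),\qquad p_k=\alpha_k-\sum_iy_{ik}.\tag{1}$$

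*The shadow price of capacity satisfies*

$$\lambda_{jk}(x):=[r_{jk}-\kappa_jx_j]_+=[p_k-\zeta_{jk}-c_jx_j]_+ .\tag{2}$$

*The equilibrium capacities are the solutions of $x_j=B_j(r_j(x))$, $j=1,\dots,N$. They form a nonempty compact set.*

*Proof.* The marginal profit of output is $r_{jk}-\kappa_jy_{jk}=p_k-\zeta_{jk}-c_jy_{jk}$, which gives (1). After substituting for $y$, the expression $p_k+\sum_iy_{ik}$ is continuous in $(p_k,x)$ and increases in $p_k$ with slope at least one. This gives existence, uniqueness and continuity. The two brackets in (2) agree if $y_{jk}=x_j$, and both vanish otherwise. Finally, $r_{jk}\le\alpha_k-\zeta_{jk}$, so the continuous map $x\mapsto(B_j(r_j(x)))_j$ is bounded, and Brouwer's theorem applies. □

Let $L_j(z)=\min_{P\in\mathscr P_j}\mathbb E_P[z]$.

**Lemma 2.4.** *If $\mathscr P_j$ is supermodular, then $V_j(\cdot,r)$ has derivative $L_j([r-\kappa_jt]_+)$. In particular, $x_j=B_j(r_j(x))$ if and only if*

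$$0\le x_j\perp\theta_j'(x_j)-L_j(\lambda_j(x))\ge0 .\tag{3}$$

*Proof.* By Shapley [19], for every chain of subsets of $\Xi$, some $P\in\mathscr P_j$ agrees with $\nu$ on the chain. Let $P^r$ be such a distribution for the upper level sets of $r$. A nondecreasing function of $r$ is a constant plus a nonnegative combination of the indicators of these sets, so $P^r$ minimizes its expectation. Apply this to $Q_j(t,r)$ and to $[r-\kappa_jt]_+$, for all $t$. □

We call $\mathscr P_1\subset\tilde{\mathscr P}_1$ a *regular enlargement* if both sets are supermodular, or if both are $\phi$-divergence balls with the same $\phi$ and $P_0$. Tildes denote the objects that belong to the larger set.

**Lemma 2.5.** *For a regular enlargement, $\tilde B_1(r)\le B_1(r)$ for all $r$.*

*Proof.* It suffices to show that the right derivative of $\tilde V_1(\cdot,r)$ never exceeds that of $V_1(\cdot,r)$. For supermodular sets this follows from Lemma 2.4. It also holds at $t=0$, where every distribution is worst-case.

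Now consider two distinct divergence balls and $t>0$, and restrict $\Xi$ to the support of $P_0$. Put $Q=Q_1(t,r)$. Then

$$\lambda:=[r-\kappa_1t]_+=[Q-\kappa_1t^2/2]_+/t$$

is a nondecreasing function of $Q$. Let $P$ and $\tilde P$ be worst-case distributions, so that $\mathbb E_{\tilde P}[Q]\le\mathbb E_P[Q]$. We claim that $\mathbb E_{\tilde P}[\lambda]\le\mathbb E_P[\lambda]$. This is clear if $\tilde P=P$, or if $\tilde P$ is concentrated where $Q$ is smallest.

Otherwise, neither distribution minimizes the expectation of $Q$ over the whole simplex. For a positive radius, Slater's condition holds and the multiplier of the divergence constraint is therefore positive. The optimality conditions then give subgradients

$$g_k\in\partial\phi\big(P(k)/P_0(k)\big),\qquad \tilde g_k\in\partial\phi\big(\tilde P(k)/P_0(k)\big)$$

that are affine functions of $Q_k$. Here $\phi=+\infty$ on the negative axis, and for radius zero we take $g$ constant.

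By strict convexity, $\tilde g_k-g_k$ has the sign of $\tilde P(k)-P(k)$ whenever the latter is nonzero. Thus a threshold value of $Q$ strictly separates the scenarios that gain mass from those that lose it. Since $\mathbb E_{\tilde P}[Q]\le\mathbb E_P[Q]$, the gaining scenarios lie below the threshold. The claim follows. □

## 3 Conditions under which ambiguity deters investment

A *group* is a nonempty set $G$ of firms. For a group $G$ and a family $\mathcal A$ of groups, put

$$\mu(G)=\sum_{j\in G}\frac1{c_j},\qquad\sigma(G)=\frac{\mu(G)}{1+\mu(G)},\qquad\sigma(\mathcal A)=\sum_{G\in\mathcal A}\sigma(G).$$

**Definition 3.1.** *For a set $S$ of firms, $\Gamma_K(S)$ is the maximum of $\sigma(\mathcal A)\sigma(\mathcal B)$ over all ways of choosing at most $K$ pairwise disjoint groups in $S$ and dividing them into two, possibly empty, families $\mathcal A$ and $\mathcal B$.*

The next estimate bounds how much capacity a group can profitably add when other firms withdraw.

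**Lemma 3.2.** *Let $x,\tilde x\ge0$, $v=\tilde x-x$ and $v^-=\sum_i[-v_i]_+$. Fix a scenario $k$. Suppose that $v_j>0$ and $\lambda_{jk}(\tilde x)>\lambda_{jk}(x)$ for every $j$ in a group $G$. Then*

$$p_k(\tilde x)>p_k(x)\qquad\text{and}\qquad\sum_{j\in G}v_j<\sigma(G)\,v^- .$$

*Proof.* Put $d=p_k(\tilde x)-p_k(x)$ and $v(G)=\sum_{j\in G}v_j$. For $j\in G$ we have $\lambda_{jk}(\tilde x)>0$. Hence $y_{jk}(\tilde x)=\tilde x_j$, and (2) gives

$$d-c_jv_j\ge\lambda_{jk}(\tilde x)-\lambda_{jk}(x)>0 .$$

Thus $d>0$ and $v(G)<\mu(G)d$.

Since the price rises, (1) shows that the output of any firm $i$ falls by at most $[-v_i]_+$. The output of $j\in G$ rises by at least $v_j$. Therefore $d\le v^--v(G)$, and so $v(G)<\mu(G)(v^--v(G))$. □

**Proposition 3.3.** *Suppose that the firms in $S$ have supermodular sets and that $\Gamma_K(S)\le1$. For any fixed capacities of the other firms, the system $x_j=B_j(r_j(x))$, $j\in S$, has exactly one solution. It depends continuously on the fixed capacities.*

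*Proof.* Brouwer's theorem gives a solution. Suppose that $x$ and $\tilde x$ are two different solutions. Put $v=\tilde x-x$ and $v^\pm=\sum_i[\pm v_i]_+$. Exchanging them if necessary, assume $v^+>0$.

If $v_j>0$, then (3) gives

$$L_j(\lambda_j(\tilde x))=\theta_j'(\tilde x_j)>\theta_j'(x_j)\ge L_j(\lambda_j(x)).$$

As $L_j$ is monotone, we can choose a scenario $k(j)$ in which the shadow price of firm $j$ is strictly larger at $\tilde x$ than at $x$. Group the firms with $v_j>0$ according to $k(j)$, and call the resulting family $\mathcal A$. Summing Lemma 3.2 over its groups gives $v^+<\sigma(\mathcal A)v^-$. In particular, $v^->0$.

The symmetric argument groups the firms with $v_j<0$ into a family $\mathcal B$ with $v^-<\sigma(\mathcal B)v^+$. Hence $\sigma(\mathcal A)\sigma(\mathcal B)>1$.

By Lemma 3.2, the price is higher at $\tilde x$ in the scenarios chosen for $\mathcal A$, and lower in those chosen for $\mathcal B$. All these scenarios are therefore distinct, so there are at most $K$ groups. This contradicts $\Gamma_K(S)\le1$.

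The solution map is bounded and has a closed graph, so it is continuous. □

We can now prove the main positive result.

**Theorem 3.4.** *Suppose that $\mathscr P_2,\dots,\mathscr P_N$ are supermodular.*

i. *If $\Gamma_K(\{2,\dots,N\})\le1$, then a regular enlargement of $\mathscr P_1$ raises neither the smallest nor the largest equilibrium capacity of firm 1.*

ii. *If $\mathscr P_1$ is also supermodular and $\Gamma_K(\{1,\dots,N\})\le1$, then the TSDRNE is unique.*

*Proof.* Assertion ii is Proposition 3.3 applied to all firms.

For i, fix $x_1=t$ and let $x(t)$ be the capacity vector given by Proposition 3.3 with $S=\{2,\dots,N\}$. It does not depend on $\mathscr P_1$. The equilibrium capacities of firm 1 before and after the enlargement are the fixed points of

$$\Phi(t)=B_1(r_1(x(t)))\qquad\text{and}\qquad\tilde\Phi(t)=\tilde B_1(r_1(x(t))).$$

These functions are continuous, nonnegative and bounded, and $\tilde\Phi\le\Phi$ by Lemma 2.5.

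If $t$ is a fixed point of $\Phi$, then $\tilde\Phi(t)\le t$, so $\tilde\Phi$ has a fixed point in $[0,t]$. If $t$ is a fixed point of $\tilde\Phi$, then $\Phi(t)\ge t$, so $\Phi$ has a fixed point in $[t,\infty)$. □

In assertion i, firm 1 itself may use KL balls. It remains to evaluate the index.

**Proposition 3.5.** *The inequality $\Gamma_K(S)\le1$ holds for all curvatures $\eta_j\ge0$ if*

$$K\le2,\qquad\text{or}\qquad K=3\text{ and }|S|\le7,\qquad\text{or}\qquad|S|\le4 .$$

*In every other case, $\Gamma_K(S)>1$ for all sufficiently small $\eta_j\ge0$. If all $\eta_j$ equal $\eta$ and $K\ge|S|$, then*

$$\Gamma_K(S)=\lfloor|S|^2/4\rfloor/(2+\eta)^2 .$$

*Proof.* The index is continuous and nonincreasing in each $\eta_j$. For the first two assertions we may therefore take $\eta_j=0$, so that $\sigma(G)=|G|/(|G|+1)$.

If each family has at most one group, the product is less than one. This settles $K\le2$. If $|S|\le4$, the bound $\sigma(G)\le|G|/2$ shows that the product is at most $|S|^2/16\le1$.

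For $K=3$, it remains to consider one group of $n$ firms against two groups with $m\ge2$ firms in total. By concavity, the product is at most $\frac n{n+1}\cdot\frac{2m}{m+2}$. This is at most one exactly when $(n-1)(m-2)\le4$, which holds if $n+m\le7$.

Conversely, group sizes $(4)$ against $(2,2)$ give $16/15$, and sizes $(2,1)$ against $(1,1)$ give $7/6$.

For the last formula, $\sigma$ is subadditive, so singletons are optimal. Each has $\sigma=1/(2+\eta)$, and the best division is the most balanced one. □

For two firms we obtain the full pattern observed in [12].

**Corollary 3.6.** *Let $N=2$. Enlarge $\mathscr P_1$ and shrink $\mathscr P_2$, all four sets being supermodular. At the unique TSDRNE, the capacity, every scenario output, and the worst-case profit of firm 1 weakly decrease. Those of firm 2 weakly increase.*

*Proof.* By symmetry, it suffices to enlarge $\mathscr P_1$ alone. Theorem 3.4 gives uniqueness and $\tilde x_1\le x_1$. Suppose that $\tilde x_2<x_2$. As in Proposition 3.3, the shadow price of firm 2 is then larger at $x$ than at $\tilde x$ in some scenario. Lemma 3.2, with the two points exchanged, gives $x_2-\tilde x_2<0$, a contradiction. So $\tilde x_2\ge x_2$.

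Each firm's optimal output is nondecreasing in its own capacity, and nonincreasing and $\frac12$-Lipschitz in the rival's output. Thus $y_{1k}$ is the fixed point of a nondecreasing contraction, and the change of capacities shifts this contraction down. Hence $\tilde y_{1k}\le y_{1k}$ and $\tilde y_{2k}\ge y_{2k}$.

It follows that $\tilde r_1\le r_1$ and $\tilde r_2\ge r_2$. The worst-case profit $\max_t\{V_j(t,r_j)-\theta_j(t)\}$ is nondecreasing in $r_j$ and nonincreasing in $\mathscr P_j$, which completes the proof. □

## 4 Markets with an arbitrary capacity curve

### 4.1 CVaR sets

When the hypothesis of Theorem 3.4-i fails, no restriction on the shape of the curve survives, even if the equilibrium is unique.

**Theorem 4.1.** *Let $K$ and $\eta_1,\dots,\eta_N$ satisfy $\Gamma_K(\{2,\dots,N\})>1$. Let $0<\bar\rho<1$, and let $f:[0,\bar\rho]\to(0,\infty)$ be continuously differentiable. Then there are data $\alpha,\zeta,\theta$, a distribution $P_0$, and radii $\rho_2,\dots,\rho_N$ with the following property. For every $\rho\in[0,\bar\rho]$, the market with*

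$$\mathscr P_1=\mathscr C(P_0,\rho),\qquad\mathscr P_j=\mathscr C(P_0,\rho_j)\quad(j\ge2)$$

*has exactly one TSDRNE, and $x_1=f(\rho)$ in it.*

The idea is to let each rival discard the scenarios in which it receives a windfall, although its output in those scenarios affects other firms.

*Proof.* **Step 1: construction.** Take families $\mathcal A,\mathcal B$ of rivals with $\sigma(\mathcal A)\sigma(\mathcal B)>1$ and at most $K$ groups in total. Put $\sigma_\gamma(G)=\gamma\mu(G)/(1+\gamma\mu(G))$. By continuity, there is $\gamma\in(0,1)$ such that

$$a=\sum_{G\in\mathcal A}\sigma_\gamma(G)\qquad\text{and}\qquad b=\sum_{G\in\mathcal B}\sigma_\gamma(G)\qquad\text{satisfy}\qquad ab=1 .$$

Give each group its own *home* scenario, with scenario 1 assigned to a group $G_1\in\mathcal A$. For a firm $j$ in a group, let $k(j)$ be its home, and let $\Xi_j$ be the set of homes of the opposite family. Choose $P_0>0$ with $P_0(1)>\bar\rho$, and put

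$$\rho_j=P_0(\Xi_j),\qquad w_j=\frac{P_0(k(j))}{1-\rho_j},\qquad w(\rho)=\frac{P_0(1)-\rho}{1-\rho}.$$

The number $w=w(\rho)$ is the smallest probability of scenario 1 in $\mathscr P_1$. It is positive and has a negative derivative.

Choose $\epsilon\in(0,1)$ with $\gamma(1+\epsilon)<1$ and $\epsilon<w/(1+c_1w)$ for all $\rho$. Define

$$\hat p(\rho)=\frac{\ell+f(\rho)}{w(\rho)}+c_1f(\rho).$$

The derivative $\hat p'$ tends to $+\infty$ uniformly as $\ell\to\infty$. For a large $\ell>0$, there is therefore a positive $C^1$ function $g$ on $\mathbb R$ with $|g'|\le\epsilon$ and $g(\hat p(\rho))=f(\rho)$. Set

$$u_j(p)=\gamma\,(p+g(p))/c_j\quad(j\in G_1),\qquad u_j(p)=\gamma p/c_j\quad(j\text{ in another group}).$$

Each $u_j$ is a bijection of $\mathbb R$ with $0<u_j'<1/c_j$.

Let $D$ and then $M$ be large constants, to be fixed below. Put $\alpha_k=D$ at the homes of $\mathcal A$, and $\alpha_k=aD$ elsewhere. For a firm $j$ in a group, put

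$$\zeta_{jk}=\begin{cases}u_j^{-1}(0)-1,&k=k(j),\\-M,&k\in\Xi_j,\\M,&\text{otherwise,}\end{cases}\qquad\quad\theta_j'(t)=w_j\big(u_j^{-1}(t)-\zeta_{j,k(j)}-c_jt\big).$$

Then $\theta_j'(0)=w_j>0$ and $\theta_j''>0$. For firm 1, put $k(1)=1$, $\zeta_{11}=0$, $\zeta_{1k}=M$ for $k\ne1$, and $\theta_1'(t)=\ell+t$. Any remaining firm has $\zeta_{jk}=M$ in all scenarios, an arbitrary radius, and any admissible $\theta_j$.

Let $I_k$ be the set of firms that were not given the cost $M$ in scenario $k$.

**Step 2: reduction.** We show that, for large $M$, the equilibrium capacities are the solutions of

$$x_1=s(p_1):=\frac{[wp_1-\ell]_+}{1+c_1w},\qquad x_j=[u_j(p_{k(j)})]_+,\qquad p_k=\alpha_k-\sum_{i\in I_k}x_i,\tag{4}$$

where $j$ ranges over the firms in groups, and the remaining rivals have zero capacity.

Let $M\ge\max_k\alpha_k$. A firm outside $I_k$ has $y_{jk}=\lambda_{jk}=0$. Hence the remaining rivals do not invest, and $L_1(\lambda_1)=w\lambda_{11}$. For a firm $j$ in a group, $P_0$ conditioned on $\Xi\setminus\Xi_j$ belongs to $\mathscr P_j$. Therefore

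$$L_j(\lambda_j)\le w_j\lambda_{j,k(j)} .\tag{5}$$

By (3), a firm with positive equilibrium capacity has $\lambda_{j,k(j)}>0$, and so $x_j\le\alpha_{k(j)}-\zeta_{j,k(j)}$. Thus all equilibria lie in a box that is independent of $M$ and $\rho$. Since $p_k\le\alpha_k$, we may take this box to contain all solutions of (4) as well.

On the box, the prices in (1) and in (4) are bounded independently of $M$. For large $M$, firm $j$ therefore produces at capacity in the scenarios of $\Xi_j$, and has its largest shadow prices there. These scenarios have mass exactly $\rho_j$, so equality holds in (5).

Now $\theta_j'>0$, so removing the positive part from $\lambda_{j,k(j)}$ does not change the sign of $\theta_j'(x_j)-w_j\lambda_{j,k(j)}$. That sign is the sign of $u_j^{-1}(x_j)-p_{k(j)}$. Hence (3) is equivalent to $x_j=[u_j(p_{k(j)})]_+$. In the same way, (3) for firm 1 is equivalent to $x_1=s(p_1)$.

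These relations imply that each firm produces at capacity in its home scenario. So every equilibrium solves (4). Conversely, given a solution of (4), define $y_{jk}=x_j$ for $j\in I_k$ and $y_{jk}=0$ otherwise. These outputs satisfy (1) with the prices of (4), and hence (3) holds.

**Step 3: solution of (4).** Let $U$ and $Z$ be the total capacities of $\mathcal A$ and $\mathcal B$, and put $T=D-Z$. The capacity $X_G$ of a group $G\in\mathcal B$ solves $X_G=\gamma\mu(G)[aD-U-X_G]_+$, so $X_G=\sigma_\gamma(G)[aD-U]_+$. Since $ab=1$,

$$T=\min(D,U/a)\ge0 .$$

Similarly, $X_G=\sigma_\gamma(G)T$ for $G\in\mathcal A\setminus\{G_1\}$. Write $\sigma_1=\sigma_\gamma(G_1)$, $\mu_1=\gamma\mu(G_1)$ and $p=p_1$. The capacity of $G_1$ is $X=\mu_1[p+g(p)]_+$, and $U=(a-\sigma_1)T+X$. The equation for $T$ is thus equivalent to

$$T=\min(D,X/\sigma_1).$$

All unknowns are now determined by $p$, and the only remaining equation is $p+X+s(p)=T$. Using $1/\sigma_1=1+1/\mu_1$, we can write it as $\max\{E_1(p),E_2(p)\}=0$, where

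$$E_1(p)=p+\mu_1[p+g(p)]_++s(p)-D,\qquad E_2(p)=s(p)-\max\{-p,g(p)\}.$$

For $p\le\ell/w$ we have $s(p)=0$, so $E_2(p)<0$. For $p\ge\ell/w$ we have $E_2=s-g$, which is strictly increasing by the choice of $\epsilon$. It vanishes at $\hat p(\rho)$, because $s(\hat p(\rho))=f(\rho)=g(\hat p(\rho))$.

The function $E_1$ is increasing. Choose $D>0$ so large that $E_1(\hat p(\rho))<0$ for all $\rho$. Then $\max\{E_1,E_2\}$ is negative to the left of $\hat p(\rho)$, zero at $\hat p(\rho)$, and positive to the right. The equilibrium is therefore unique, and $x_1=f(\rho)$. □

The same construction shows that Theorem 3.4-ii is exact.

**Corollary 4.2.** *If $\Gamma_K(\{1,\dots,N\})>1$, some market with quadratic investment costs and CVaR sets around a common nominal distribution has infinitely many equilibria.*

*Proof.* Form the groups among all firms, omit the special role of firm 1, and take $g=0$ and $D=1$. The investment costs are then quadratic, and Step 2 is unchanged. System (4) reduces to $U=a[1-Z]_+$ and $Z=[1-U/a]_+$. It has a solution for every $Z\in[0,1]$. □

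### 4.2 Kullback–Leibler balls

A KL worst case depends on the sizes of the profits as well as on their order. We show that this makes a single rival sufficient. The exponential form of the worst case in the next lemma is standard [13].

**Lemma 4.3.** *Let $K=3$, $P_0>0$, and $Q=(0,Q_2,Q_3)$ with $0<Q_2<Q_3$. For $\tau>0$, let $P(k)$ be proportional to $P_0(k)e^{-\tau Q_k}$. Then $\rho=\mathbb D_{\rm KL}(P\|P_0)$ increases with $\tau$ from $0$ to $-\log P_0(1)$, and $P$ is the unique minimizer of the expectation of $Q$ over the KL ball of radius $\rho$.*

*Moreover, $P$ is a smooth function of $(Q_2,Q_3,\rho)$, with $\partial P(3)/\partial\rho<0$. For fixed $\rho$,*

$$dP=\tau\,\frac{Q_3\,dQ_2-Q_2\,dQ_3}{\sum_kn_k^2/P(k)}\;n,\qquad n=(Q_3-Q_2,\,-Q_3,\,Q_2).\tag{6}$$

*Proof.* We have $d\rho/d\tau=\tau\operatorname{Var}_P(Q)>0$ and $dP(3)/d\tau=-P(3)(Q_3-\mathbb E_P[Q])<0$. Together with the limits as $\tau\to0$ and $\tau\to\infty$, these give the range of $\rho$, the smoothness, and the sign. For any $R$ in the ball,

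$$\tau(\mathbb E_R[Q]-\mathbb E_P[Q])=\mathbb D_{\rm KL}(R\|P)+\rho-\mathbb D_{\rm KL}(R\|P_0)\ge\mathbb D_{\rm KL}(R\|P).$$

This proves optimality and uniqueness.

For fixed $\rho$, differentiating the total mass and the divergence shows that $dP$ is orthogonal to $(1,1,1)$ and to $Q$. So $dP$ is a multiple of $n$. Also,

$$dP(k)/P(k)=-\tau\,dQ_k-Q_k\,d\tau+(\text{a term independent of }k).$$

Multiplying by $n_k$ and summing gives (6). □

**Theorem 4.4.** *Let $\eta_1,\eta_2\ge0$ and $0<\underline\rho<\bar\rho\le\rho_2$, and let $f:[\underline\rho,\bar\rho]\to\mathbb R$ be continuously differentiable. There are a duopoly with three scenarios and deterministic costs, a distribution $P_0$, and a constant $C$ with the following property. If firms 1 and 2 use KL balls around $P_0$ with radii $\rho\in[\underline\rho,\bar\rho]$ and $\rho_2$, then the TSDRNE is unique and $x_1=C+f(\rho)$.*

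*Proof.* Write $(x,z)$ for $(x_1,x_2)$.

**Step 1: demand and supply costs.** Put

$$\bar z=c_1\kappa_1,\qquad M=\kappa_1+\kappa_2(\bar z+1)+1,\qquad\alpha=(-M,\ \bar z+\kappa_1,\ \bar z+2\kappa_1),$$

and let $\zeta_{1k}=0$ and $\zeta_{2k}=-M$ for all $k$.

Nobody produces in scenario 1. In scenarios 2 and 3 we have $y_{1k}\le\alpha_3$, so $r_{2k}\ge M-\kappa_1$. Consequently, whenever $z\le\bar z+1$, firm 2 produces at capacity in these scenarios and has shadow prices at least one. In that case $r_1=(-M,\alpha_2-z,\alpha_3-z)$.

We work near the base point $(2,\bar z)$, in the regime where $y_{12}=(\alpha_2-z)/\kappa_1<x$ and $y_{13}=x$. In this regime,

$$r_{22}=\alpha_2+M-(\alpha_2-z)/\kappa_1,\qquad r_{23}=\alpha_3+M-x .$$

The profits and shadow prices of firm 2 are $Q_k=r_{2k}z-\kappa_2z^2/2$ and $\lambda_k=r_{2k}-\kappa_2z$ for $k=2,3$, with $Q_1=\lambda_1=0$. We use these smooth formulas on a full neighborhood of the base point. Let $W(x,z)=\mathbb E_P[\lambda]$, where $P$ is the worst-case distribution of firm 2 for $Q$.

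**Step 2: the nominal distribution.** We choose $P_0$ so that both partial derivatives of $W$ are positive at the base point. At that point, $\lambda_3-\lambda_2=c_1=\bar z/\kappa_1$. Hence $0<Q_2<Q_3$ and

$$dQ_2=\lambda_3\,dz,\qquad dQ_3=\lambda_3\,dz-\bar z\,dx .$$

It follows that

$$Q_3\,dQ_2-Q_2\,dQ_3=Q_2\bar z\,dx+(Q_3-Q_2)\lambda_3\,dz,\qquad n\cdot\lambda=\tfrac12\kappa_2\bar z\,(Q_3-Q_2).\tag{7}$$

All three coefficients in (7) are positive.

For $\tau>0$ and $\epsilon\in(0,\frac13]$, put $P=(1-2\epsilon,\epsilon,\epsilon)$, and let $P_0(k)$ be proportional to $P(k)e^{\tau Q_k}$. Then

$$\mathbb D_{\rm KL}(P\|P_0)=\log\mathbb E_P[e^{\tau Q}]-\tau\,\mathbb E_P[Q].$$

This tends to zero as $\epsilon\to0$, and is at least $\tau Q_3/3-\log3$ at $\epsilon=\frac13$. For every large $\tau$, some $\epsilon$ therefore makes it equal to $\rho_2$. By Lemma 4.3, $P$ is then the worst case at the base point, and $\rho_2<-\log P_0(1)$.

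Now $dW=\epsilon(d\lambda_2+d\lambda_3)+\lambda\cdot dP$, and $\sum_kn_k^2/P(k)\le\|n\|^2/\epsilon$. By (6) and (7), both partial derivatives of $W$ are at least $\epsilon(C_1\tau-C_2)$, where $C_1>0$ and $C_2$ do not depend on $\tau$ or $\epsilon$. Fix $\tau$ so large that this bound is positive.

Choose $h\in(0,\frac12)$ and put $J=[2-h,2+h]$ and $I=[\bar z-h,\bar z+h]$. For small $h$, on $J\times I$ the function $W$ is positive and smooth with positive partial derivatives, and $0<(\alpha_2-z)/\kappa_1<x$.

**Step 3: the best response of firm 1.** In the regime of Step 1, the profits of firm 1 are

$$\Big(0,\ \frac{(\alpha_2-z)^2}{2\kappa_1},\ (\alpha_3-z)x-\frac{\kappa_1x^2}2\Big).$$

At the base point this vector is $(0,\kappa_1/2,2\kappa_1)$. After shrinking $h$, Lemma 4.3 therefore applies on $J\times I\times[\underline\rho,\bar\rho]$. Let $\pi(x,z,\rho)$ be the resulting worst-case probability of scenario 3, and put $\Pi=(1+x)/\pi$. Then $\Pi$ is smooth and positive, with $\partial_\rho\Pi>0$.

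Let $\theta_1'(t)=\delta(1+t)$ for a small $\delta>0$. The first-order condition $\pi\cdot(\alpha_3-z-\kappa_1x)=\delta(1+x)$ reads

$$\kappa_1(x-2)+(z-\bar z)+\delta\,\Pi(x,z,\rho)=0.\tag{8}$$

Since $\kappa_1\ge2$, for small $\delta$ and every $z\in I$ this equation has a unique solution $x=\chi(z,\rho)$ in $J$, and $\partial_z\chi\le-1/(2\kappa_1)$. The solution satisfies $\alpha_3-z>\kappa_1x$, so it does lie in the regime of Step 1. By concavity, $\chi(z,\rho)$ is the best response of firm 1.

Substitute $x=2+\delta^2f(\rho)$ into (8) and solve for $z$. For small $\delta$, this gives a $C^1$ function $\hat z(\rho)=\bar z+O(\delta)$ with

$$\hat z'(\rho)=-\delta\,\partial_\rho\Pi+O(\delta^2)<0 .$$

Define $g(\hat z(\rho))=2+\delta^2f(\rho)$, and extend $g$ to $I$ along its tangents at the two endpoints. Then $g'=O(\delta)$. For small $\delta$, we thus have:

- $g(I)\subset J$;
- $\psi(z):=W(g(z),z)$ has a positive derivative on $I$;
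- $\chi(\cdot,\rho)-g$ is strictly decreasing and vanishes at $\hat z(\rho)$.

Since $\partial_xW>0$, it follows that

$$W(\chi(z,\rho),z)-\psi(z)\quad\text{has the sign of}\quad\hat z(\rho)-z\qquad(z\in I).\tag{9}$$

**Step 4: the investment cost of firm 2.** The ball $\mathscr P_2$ does not contain the point mass at scenario 1, so $m:=\min_{P\in\mathscr P_2}(1-P(1))>0$. On $I$, define $\theta_2'=\psi e^{\omega}$. Here $\omega$ is a nondecreasing $C^1$ function that vanishes on the range of $\hat z$, chosen so that

$$\theta_2'(\bar z-h)<m,\qquad\theta_2'(\bar z+h)>\alpha_3+M .$$

Extend $\log\theta_2'$ to $[0,\infty)$ along its tangents. Assumption 2.1 then holds.

For $z\le\bar z-h$, the right derivative of firm 2's worst-case revenue is at least $m$, by Step 1. Its one-sided derivatives never exceed $\alpha_3+M$. Every equilibrium therefore has $z\in I$, and hence $x=\chi(z,\rho)$.

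At such a point the worst case of firm 2 is unique, so its capacity is optimal exactly when $W(\chi(z,\rho),z)=\theta_2'(z)$. We have $\theta_2'\le\psi$ to the left of $\hat z(\rho)$, and $\theta_2'\ge\psi$ to the right, with equality at $\hat z(\rho)$. By (9), the only solution is $z=\hat z(\rho)$.

The equilibrium is thus unique, with $x_1=2+\delta^2f(\rho)$. Rescaling by $\Lambda=\delta^{-2}$ as in Remark 2.1 completes the proof. □

Adding firms with prohibitive costs and scenarios of nominal probability zero extends Theorem 4.4 to all $N\ge2$ and $K\ge3$. Together with Theorems 3.4 and 4.1 and Proposition 3.5, this proves Table 1.

## 5 Numerical example

An increasing curve requires neither unusual investment costs nor an unstable equilibrium. Let $N=6$, $K=5$, $\eta_j=0$ and $\theta_j(0)=0$. All firms use CVaR sets, and

$$P_0=(\tfrac14,\tfrac14,\tfrac16,\tfrac16,\tfrac16),\qquad\alpha=(180,180,135,135,135).$$

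The other data are in Table 2, with $M=2000$ and $0\le\rho\le\frac17$.

**Table 2:** A six-firm market with quadratic investment costs

| Firm | $\theta_j'(t)$ | $(\zeta_{j1},\dots,\zeta_{j5})$ | Radius |
|---|---|---|---|
| 1 | $(15+t)/8$ | $(0,M,M,M,M)$ | $\rho$ |
| 2 | $(1+t)/8$ | $(-4,M,-M,-M,-M)$ | $1/2$ |
| 3 | $1+t/3$ | $(M,-2,-M,-M,-M)$ | $1/2$ |
| 4 | $1+t/12$ | $(-M,-M,-3,M,M)$ | $1/2$ |
| 5 | $1+t/12$ | $(-M,-M,M,-3,M)$ | $1/2$ |
| 6 | $1+t/12$ | $(-M,-M,M,M,-3)$ | $1/2$ |

Step 2 in the proof of Theorem 4.1 applies with the box $[0,184]^6$. With $w=(1-4\rho)/(4-4\rho)\in[\frac18,\frac14]$, it gives

$$x_1=\frac{[8wp_1-15]_+}{8w+1},\quad x_2=[\tfrac45p_1+3]_+,\quad x_3=\tfrac35[p_2]_+,\quad x_j=\tfrac45[p_{j-1}]_+\ \ (j=4,5,6).$$

Step 3 applies with $a=\frac34$, $b=\frac43$, $\mu_1=\frac35$, $D=180$ and $g(p)=5+p/3$. Indeed, it needs only that $\max\{-p,g(p)\}>0$, that $g'$ is below the positive slope of $s$ (here at least $\frac12$), and that $E_1<0$ at the zero of $E_2$ (here $E_1\le-12$). The unique equilibrium is

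$$x_1=15\,\frac{1-3\rho}{1-5\rho},\qquad x_2=x_3=\frac{12x_1-45}5,\qquad x_4=x_5=x_6=60-\frac89x_2 .$$

**Table 3:** The unique equilibrium for three radii of firm 1

| $\rho$ | $x_1$ | $x_2=x_3$ | $x_4=x_5=x_6$ | Worst-case profit of firm 1 |
|---|---|---|---|---|
| $0$ | 15 | 27 | 36 | 70.3125 |
| $1/10$ | 21 | 41.4 | 23.2 | 101.0625 |
| $1/7$ | 30 | 63 | 4 | 168.75 |

As Table 3 shows, firm 1 doubles its capacity and more than doubles its worst-case profit. Its caution first makes room for firm 2, which displaces firms 4–6. Their withdrawal makes room for firms 2 and 3, which displace them further. In the end, the price in scenario 1 rises enough to outweigh the caution of firm 1.

The equilibrium is also locally stable under sequential revision. Let the firms update $x_j\leftarrow B_j(r_j(x))$ in the order $4,5,6,1,2,3$. Near the equilibrium, the result of one round depends only on $(x_2,x_3)$, and the deviations of these two capacities are multiplied by

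$$\begin{pmatrix}(16-4\varsigma)/27&16(1-\varsigma)/27\\1/2&1/2\end{pmatrix},\qquad\varsigma=\frac{w}{2w+1/8}\in[\tfrac13,\tfrac25].$$

This matrix is positive, and its row sums are $(32-20\varsigma)/27<1$ and $1$. Its spectral radius is therefore less than one.

## 6 Conclusion

For linear demand with uncertain intercept and marginal costs, we determined when ambiguity is guaranteed to deter investment. With supermodular sets, the index of the rivals separates a monotone response from an arbitrary one, and the index of all firms decides whether uniqueness is guaranteed. With KL balls, the response can have any smooth shape already in a duopoly.

Three questions remain open: 1) The constructions of Section 4.1 use large firm-specific cost shocks, and we do not know the thresholds when these shocks are small. 2) Theorem 4.4 uses a nonquadratic investment cost for the rival, and we do not know which curves occur when both costs are quadratic. 3) The positive results rely on linear demand, and their counterpart for concave demand is unknown to us.

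## A A monopoly with a random demand slope

The following example shows that Lemma 2.5 fails when the demand slope depends on the scenario.

**Example A.1.** A monopolist has no supply cost and has $\theta'(t)=(1+t)/2$. Inverse demand is $4-q$ in scenario 1 and $10-5q$ in scenario 2.

If the ambiguity set contains only the uniform distribution, the first-order condition is

$$\tfrac12[4-2x]_++\tfrac12[10-10x]_+=\tfrac12(1+x),$$

and so $x=1$.

Now let the ambiguity set be all of $\Delta$. Scenario 1 gives the lower profit at every positive capacity. Indeed, $4x-x^2<10x-5x^2$ for $0<x\le1$, and for $x\ge1$ the profit is at most $4$ in scenario 1 and equals $5$ in scenario 2. The first-order condition becomes $4-2x=(1+x)/2$, and so $x=7/5$.

The capacity rises because the less profitable scenario is the one in which additional capacity is more valuable.
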